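# Linear Sketches from Turnstile Automata by Counting Terminal Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ai, Hu, Li and Woodruff (CCC 2016) considered randomized one-pass turnstile algorithms that are correct only while the underlying vector stays in $[-m,m]^n$. They proved that such an algorithm can be replaced by a linear sketch for inputs in $[-m/2,m/2]^n$, provided that each deterministic instance uses at most $c(\log m)/n$ bits. We give a short, self-contained proof that needs no integer programming, Markov chain mixing or minimax argument. It has three consequences.

1. *The Box Constraint.* Their theorem holds, with the same error and space guarantees, whenever each instance has at most $m/4+1$ states. In particular, $\frac12\log m$ bits are allowed in every dimension.
2. *Negative Coordinates.* Their theorem for the strict turnstile model follows from the same argument. An algorithm with $s$ states and inputs in $[0,m]^n$ need only be correct on streams that stay in $[0,m+2s]^n$.
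3. *Multiple Passes.* A finite-state $p$-pass algorithm that is correct on all streams and uses $S$ bits in total can be replaced by $p$ adaptive sketches of at most $S$ bits each. Their multi-pass theorem asserts $S$ bits in total. We show that this exact bound is false for $p=2$.

The reductions are non-uniform, and they assume correctness on streams of unrestricted length.

## 1 Introduction

A turnstile stream presents a vector $x\in\mathbb Z^n$ as a sequence of increments and decrements of its coordinates. One way to process it is to keep a linear sketch $A\cdot x \bmod q$, whose value does not depend on the order of the updates. A general algorithm may depend on that order, and we ask when this freedom is of no use.

### 1.1 Reductions to Linear Sketches

Ganguly [2] reduced deterministic algorithms for frequency estimation to linear sketches. Li, Nguyen and Woodruff [6] did so for randomized algorithms and arbitrary problems. Their reduction pads the input with streams of total frequency zero, so the algorithm must tolerate very large intermediate vectors. Ai, Hu, Li and Woodruff [1] called this requirement the *box constraint*. They removed it for algorithms of space $O((\log m)/n)$ [1, Theorem 3.4], and this is the main theorem we reprove. They also stated reductions for the strict turnstile model and for multiple passes [1, Theorems 4.1 and 5.1].

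Kallaugher and Price [5] showed that the equivalence can fail for short streams and for streams confined to a small box. For deterministic algorithms they gave an explicit reduction using streams of length exponential in the space, which anticipates the range of our first result in that case. Hosseini, Lovett and Yaroslavtsev [3] treat modular updates, and Jiang, Liu and Yu [4] treat streams of polynomial length. We obtain no such length bound.

### 1.2 The Difficulty in the Earlier Proof

The proof in [1] has two layers. The first is the reduction of [6]. It takes the terminal classes of states under zero-frequency streams, runs a random walk to mix within them, and applies Yao's principle.

The second layer bounds the length of a shortest zero-frequency stream between two states of an $s$-state automaton. It uses an integer linear system, a theorem of von zur Gathen and Sieveking [9], and estimates of subdeterminants. The bound is $s^{O(n)}$, which explains the factor $1/n$ in the hypothesis. It is essentially tight [1, Lemma 3.5].

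### 1.3 Our Contributions

**The Box Constraint.** We dispense with the second layer. We pad only with zero-frequency streams that stay in $[0,h]^n$. As $h$ grows, the number of terminal classes can only fall, so it changes at most $s-1$ times. If it is the same at $h$ and $h+1$, then the updates act on the classes as commuting permutations. Indeed, verifying an inverse or a commutator raises the height by only one. Commuting permutations give a linear sketch.

We also replace the random walk by one uniform element of a finite group. The simulation is then exact on each input, so no input distribution or minimax step is needed. The result is Theorem 3.6, which contains [1, Theorem 3.4] with $c=1/2$.

**Negative Coordinates.** Our padding never lowers a coordinate below its unpadded value. So [1, Theorem 4.1] needs no new construction (Theorem 4.1).

**Multiple Passes.** Applying the argument to products of automata gives a multi-pass reduction for finite automata (Theorem 5.1). When space is summed over passes, it loses a factor of at most $p$ against the bound stated in [1, Theorem 5.1]. Appendix A shows that some loss is unavoidable.

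**Attribution.** Zero-frequency padding, terminal classes and the passage to a quotient of $\mathbb Z^n$ come from [2, 6]. That terminal classes already give path independence is observed in [1, Appendix A]. The group induced on a smallest image is classical in semigroup theory [8], and the final sampling step is Newman's [7]. The ingredient we have not seen elsewhere is the choice of height by counting classes.

## 2 Preliminaries

**Streams.** A stream is a finite word in the updates $e_i$ and $\bar e_i=-e_i$, for $i\in[n]$. Its *frequency* is the sum of its updates. It *stays in* a set if the frequency of every prefix lies in that set. Let $\Gamma_m$ be the set of streams that stay in $[-m,m]^n$. For $x\in\mathbb Z^n$ and $h\ge0$, put
$$B(x,h)=\prod_{i=1}^n\big[\min(0,x_i),\ \max(0,x_i)+h\big].$$

**Stream Automata.** We use the model of [1]. A deterministic automaton has an initial state, a transition for each state and update, and an output for each state. We write $u\sigma$ for the state reached from $u$ by the stream $\sigma$. A problem $P$ specifies the acceptable outputs for each frequency.

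A randomized automaton $\mathcal A$ draws a string $R$ from a finite set and runs a deterministic *instance* $\mathcal A_R$. Let $S(\mathcal A_R,m)$ be the base-two logarithm of the number of states reached on $\Gamma_m$, and let
$$S(\mathcal A,m)=\max_R\big(|R|+S(\mathcal A_R,m)\big).$$
Transition and output tables are not charged.

**Trimming.** Suppose an instance reaches at most $s$ states on the streams that stay in some box. Delete all other states, and turn each transition into a deleted state into a self-loop. The resulting automaton has at most $s$ states, has every transition defined, and behaves as before on those streams.

**Linear Sketches.** A linear sketch is a map $x\mapsto A\cdot x\bmod q$, where $A$ is an integer matrix and $q$ is a vector of positive integers. Its *size* is $\prod_i q_i$. By the structure theorem for finite abelian groups, the quotient map $\mathbb Z^n\to\mathbb Z^n/M$ by a subgroup of index $t$ is a sketch of size $t$. Each instance of a *sketching algorithm* maintains a sketch and outputs a function of its final value.

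## 3 Removing the Box Constraint

### 3.1 Terminal Classes of Bounded Height

An *$h$-loop* is a stream of frequency zero that stays in $[0,h]^n$. The empty stream is an $h$-loop, and so is any concatenation of $h$-loops.

In a finite deterministic automaton, call a set of states *$h$-closed* if no $h$-loop leads out of it. An *$h$-class* is a minimal nonempty $h$-closed set. Three facts follow at once from minimality:

- distinct $h$-classes are disjoint;
- every nonempty $h$-closed set contains an $h$-class;
- any state of an $h$-class can be reached from any other by an $h$-loop.

Let $t_h$ be the number of $h$-classes. Call $h$ *stable* if $t_h=t_{h+1}$.

▶ **Lemma 3.1.** *An automaton with $s$ states has at most $s-1$ unstable values of $h$. If $h$ is stable, no $(h+1)$-loop leads from one $h$-class to a different one.*

**Proof.** Each $(h+1)$-class is $h$-closed, so it contains an $h$-class. Hence $s\ge t_0\ge t_1\ge\dots\ge1$, which gives the first claim. If $t_h=t_{h+1}$, then each $(h+1)$-class contains exactly one $h$-class, and these are all the $h$-classes. Distinct $h$-classes therefore lie in distinct $(h+1)$-classes, and an $(h+1)$-loop cannot leave an $(h+1)$-class. ◀

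Now fix $h$ and a finite family $\mathcal F$ of finite deterministic automata. The padding must not depend on the algorithm's random string, so we choose it for the whole family at once.

▶ **Lemma 3.2.** *There are an $h$-loop $z$ and a random $h$-loop $\zeta$ such that, in every automaton of $\mathcal F$:*

1. *for every state $u$, the state $uz$ lies in an $h$-class;*
2. *for $u$ in an $h$-class $C$, the distribution of $u\zeta$ depends only on $C$.*

**Proof.** Let $Q$ be the disjoint union of the state sets. Choose an $h$-loop $z$ for which $I=Qz$ is as small as possible. For any $h$-loop $w$, the set $Iwz=Qzwz$ is contained in $I$ and is no smaller than $I$. Thus $wz$ permutes $I$. These permutations are closed under composition, so they form a finite group $G$.

Let $v\in I$. The states reachable from $v$ by $h$-loops form an $h$-closed set, so some $h$-loop $w$ takes $v$ into an $h$-class. A positive power of $wz$ fixes $v$, so $v$ itself lies in that class. This proves (1).

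For each $g\in G$, choose an $h$-loop $w_g$ such that $w_gz$ induces $g$. Put $\zeta=zw_gz$ with $g$ uniform in $G$. Then $u\zeta$ is uniform on the $G$-orbit of $uz$. If $u,u'\in C$, then $uz\in C$, so $u'=uzw$ for some $h$-loop $w$. Hence $u'z=(uz)wz$ lies in the orbit of $uz$, which proves (2). ◀

▶ **Lemma 3.3.** *Suppose $h$ is stable for an automaton in $\mathcal F$. There are commuting permutations $T_1,\dots,T_n$ of its set of $h$-classes such that, for every $h$-class $C$,*
$$Ce_iz\subseteq T_i(C)\qquad\text{and}\qquad C\bar e_iz\subseteq T_i^{-1}(C).$$

**Proof.** By Lemmas 3.1 and 3.2(1),
$$\text{an $(h+1)$-loop that ends with $z$ maps each $h$-class into itself.}\tag{$*$}$$

Fix $i$. Call an $h$-class $C'$ a *successor* of $C$ if $ue_iz\in C'$ for some $u\in C$. In that case every state of $C'$ has the form $ue_izw$ for an $h$-loop $w$. Applying $(*)$ to $e_izw\bar e_iz$ gives $C'\bar e_iz\subseteq C$. So each class is a successor of at most one class. By Lemma 3.2(1), each class has at least one successor. There are finitely many classes, so the successor relation is a permutation $T_i$, and both inclusions follow.

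For $i\ne j$, the stream $e_iz\,e_jz\,\bar e_iz\,\bar e_jz$ is an $(h+1)$-loop. It maps $C$ into $T_j^{-1}T_i^{-1}T_jT_i(C)$, and by $(*)$ this class is $C$. ◀

### 3.2 The Reduction

Write $x\in\mathbb Z^n$ as a sum of $k=\|x\|_1$ updates $a_1,\dots,a_k$, in a fixed order. Define the random stream
$$\tau_x=z\,a_1z\,a_2z\cdots a_kz\,\zeta .$$
It has frequency $x$ and stays in $B(x,h)$.

▶ **Lemma 3.4.** *Suppose $h$ is stable for an automaton in $\mathcal F$ with $s$ states. There is a linear sketch $\varphi$ of size at most $s$ such that the distribution of the automaton's final state on $\tau_x$ depends only on $\varphi(x)$.*

**Proof.** Let $C_0$ be the $h$-class that $z$ leads to from the initial state. By Lemma 3.3, the maps $T^x=T_1^{x_1}\cdots T_n^{x_n}$ define an action of $\mathbb Z^n$ on the $h$-classes, and the state just before $\zeta$ lies in $T^x(C_0)$. By Lemma 3.2(2), this class determines the distribution of the final state.

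The class $T^x(C_0)$ depends only on $x$ modulo the stabilizer $M$ of $C_0$. The index of $M$ is the size of the orbit of $C_0$, which is at most $s$. Let $\varphi$ be the quotient map by $M$. ◀

▶ **Proposition 3.5.** *Let $X\subseteq\mathbb Z^n$, and let $H\ge2(s-1)$ be an integer. Suppose every instance of $\mathcal A$ has at most $s$ states. Suppose also that, for each $x\in X$, $\mathcal A$ errs with probability at most $\delta$ on each stream of frequency $x$ that stays in $B(x,H)$. Then there is a randomized sketching algorithm, with sketches of size at most $s$, that errs with probability at most $2\delta$ on each $x\in X$.*

**Proof.** Let $\mathcal F$ be the family of instances. By Lemma 3.1, for each instance more than half of the values $0,\dots,H$ are stable. So we can fix $h\le H$ for which the event $E$ that $h$ is stable for $\mathcal A_R$ has probability at least $1/2$.

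The new algorithm draws $R$ conditioned on $E$ and maintains the sketch $\varphi_R(x)$ of Lemma 3.4. At the end it draws a state from the distribution determined by $\varphi_R(x)$, and returns the output of $\mathcal A_R$ in that state.

Its answer is distributed as the answer of $\mathcal A$ on $\tau_x$, conditioned on $E$. The stream $\tau_x$ is independent of $R$ and stays in $B(x,H)$. The error is therefore at most $\delta/\Pr[E]\le2\delta$. Finally, drawing in advance one state for each value of the sketch makes each instance deterministic. ◀

▶ **Theorem 3.6** (Removing the box constraint). *Let $m\ge2$ and $0<\delta<1/6$. Suppose a randomized one-pass algorithm $\mathcal A$ solves $P$ on each stream in $\Gamma_m$ with probability at least $1-\delta$. Suppose each instance reaches at most $m/4+1$ states on $\Gamma_m$. Then there is a sketching algorithm $\mathcal B$ that solves $P$ on each stream in $\Gamma_{m/2}$ with probability at least $1-6\delta$, and*
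$$S(\mathcal B,m/2)\le S(\mathcal A,m)+O\big(\log n+\log\log m+\log\tfrac1\delta\big).$$
*The additive term pays only for the random bits of $\mathcal B$.*

Since $\sqrt m\le m/4+1$, the hypothesis holds if each instance uses at most $\frac12\log m$ bits. In particular it holds under the condition $c(\log m)/n$ of [1], with $c=1/2$.

**Proof.** Let $s$ be the largest number of states that an instance reaches on $\Gamma_m$, and trim every instance. Let $X$ be the set of integer vectors in $[-m/2,m/2]^n$, and let $H=\lceil m/2\rceil$. Then $H\ge2(s-1)$, and $B(x,H)\subseteq[-m,m]^n$ for each $x\in X$. Proposition 3.5 gives a sketching algorithm with error at most $2\delta$ on $X$. Its sketches take at most $\log s\le S(\mathcal A,m)$ bits.

It remains to shorten the random string. Let $N$ be the least power of two exceeding $n\ln(m+1)/(2\delta)$, and sample $N$ instances of this algorithm independently. If $W$ of them err on a fixed $x\in X$, then Markov's inequality applied to $2^W$ gives
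$$\Pr[W>6\delta N]\le 2^{-6\delta N}(1+2\delta)^N\le e^{-2\delta N}<(m+1)^{-n}.$$
As $|X|\le(m+1)^n$, some sample has $W\le6\delta N$ for every $x\in X$. Let $\mathcal B$ run a uniformly random member of that sample. This takes $\log N$ random bits. ◀

## 4 Reduction in the Strict Turnstile Model

In the strict model, streams stay in the nonnegative orthant. Theorem 4.1 of [1] assumes correctness on all such streams ending in $[0,m]^n$, together with a bound $s=s(n)$ on the number of states. It concludes with error $6\delta$. The following statement assumes less.

▶ **Theorem 4.1** (Strict turnstile model). *Suppose each instance of $\mathcal A$ reaches at most $s$ states on the streams that stay in $[0,m+2s]^n$. Suppose $\mathcal A$ solves $P$ with probability at least $1-\delta$ on each such stream whose frequency lies in $[0,m]^n$. Then a randomized sketching algorithm, with sketches of size at most $s$, solves $P$ on each $x\in\{0,\dots,m\}^n$ with probability at least $1-2\delta$.*

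**Proof.** Trim every instance, and apply Proposition 3.5 with $X=\{0,\dots,m\}^n$ and $H=2s$. For $x\in X$ we have $B(x,H)\subseteq[0,m+2s]^n$. ◀

## 5 Reduction for Multi-Pass Automata

In a deterministic $p$-pass automaton, the final states $v_1,\dots,v_{j-1}$ of the earlier passes select the automaton used in pass $j$. We call these states the *history*. The space, as defined in [1], is the sum of the spaces of the passes.

The passes cannot be converted separately. For $n=1$, let the first pass count increments modulo $k$ and the second count decrements modulo $k$. Together they compute $x\bmod k$, yet each has a single terminal class. The construction in [1, Section 5] builds each pass from its own terminal classes, so here it retains nothing about $x$. We use products of automata instead.

▶ **Theorem 5.1** (Multiple passes). *Let $\mathcal A$ be a randomized $p$-pass automaton that solves $P$ on every stream with probability at least $1-\delta$. Suppose its constituent automata are finite, and that in every run the product of the numbers of states of the $p$ automata used is at most $K$. Then a randomized $p$-pass algorithm solves $P$ on every input with probability at least $1-\delta$, maintaining in each pass a sketch of size at most $K$ chosen from the results of earlier passes. For any input distribution, some deterministic instance of it has error at most $\delta$.*

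**Proof.** For each instance of $\mathcal A$ and each history $v_1,\dots,v_{j-1}$ that can occur, form the product automaton that runs the corresponding automata of passes $1,\dots,j$ in parallel. It has at most $K$ states. These products form a finite family $\mathcal F$, so by Lemma 3.1 some $h$ is stable for all of them.

Draw an instance of $\mathcal A$. In pass $j$, having chosen $v_1,\dots,v_{j-1}$, maintain the sketch that Lemma 3.4 gives for the corresponding product. Its value determines the joint distribution of the $j$ components after $\tau_x$. Draw $v_j$ from the distribution of the last component, conditioned on the others being $v_1,\dots,v_{j-1}$.

The conditioning event is exactly the event that the instance has this history on $\tau_x$. By the chain rule, $(v_1,\dots,v_p)$ is distributed as the sequence of its final states on $\tau_x$. Returning the corresponding output therefore has error at most $\delta$.

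All draws can be made in advance, one for each history and sketch value. The last claim follows by averaging. ◀

The space summed over passes is at most $p\log K$. We do not determine the best possible factor, but Appendix A shows that the bound cannot always be $\log K$.

## A A Counterexample to the Exact Multi-Pass Bound

Nothing above depends on this appendix. An automaton is *path-independent* if $u\sigma$ depends only on $u$ and the frequency of $\sigma$. Then $\mathbb Z^n$ acts on its states, so its current state is $x$ modulo a subgroup.

Let $\ell=257$ and $n=21$. Name the coordinates $a=(a_1,a_2)$, $b=(b_1,b_2)$, $y$, and $d_v$ for $v\in\mathbb Z_2^2\times\mathbb Z_4$. For an input $x$, let $j\in\{0,1\}^2$ be the vector of parities of $a$, and let $v=(j,\,y\bmod4)$. Define
$$f(x)=\big(v,\ \ b\bmod2,\ \ (y-2j\cdot a)\bmod8,\ \ d_v\bmod\ell\big).$$

▶ **Proposition A.1.** *A deterministic two-pass automaton computes $f$ with $32$ states in the first pass and $8\ell$ in the second. No deterministic two-pass path-independent automaton computes $f$ if the product of its two state counts is at most $256\ell$ in every run.*

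**Proof.** *Upper bound.* The first pass keeps $a\bmod2$ and a register $r$ modulo $8$. An update of $y$ is added to $r$, and an update of $b_i$ adds $4a_i$ to $r$. Since $r\equiv y\pmod4$, this pass finds $v$ and $j$.

The second pass keeps $d_v\bmod\ell$, the two bits $c_i=(b_i+j_ia_i)\bmod2$, and a bit $r'$. An update of $a_i$ adds $c_i$ to $r'$, where $c_i$ is read before an increment and after a decrement. With $j$ fixed, induction along the stream gives
$$r+4r'\equiv y+4\sum_i\Big(a_ib_i+j_i\frac{a_i(a_i-1)}2\Big)= y-2j\cdot a+\sum_i\big(4a_ib_i+2j_ia_i^2\big)\pmod 8.$$
The parities of $a$ and $b$ are known, and they determine the last sum modulo $8$. So $f(x)$ can be recovered.

*Lower bound.* For a subgroup $L\le\mathbb Z^n$ of finite index, let $L^*$ be the group of homomorphisms $\mathbb Z^n\to\mathbb R/\mathbb Z$ that vanish on $L$. Its order is the index of $L$, and $(L\cap M)^*=L^*+M^*$. Put
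$$V=\langle a_1/2,\ a_2/2,\ y/4\rangle,\qquad U=V+\langle b_1/2,\ b_2/2\rangle,\qquad \eta_j=y/8-j\cdot a/4 .$$

Suppose such an automaton exists. Let $L$ be its first-pass subgroup, and let $M$ be the second-pass subgroup used on an input $x$. Then $f$ is constant on $x+(L\cap M)$. Hence $L^*+M^*$ contains $U+\langle\eta_j,\,d_v/\ell\rangle$, a group of order $128\ell$.

If $v$ took two values on $L$, then for the subgroup $M$ used on $L$, the group $L^*+M^*$ would contain $d_v/\ell$ for both values. Its order would be at least $\ell^2>256\ell$, which is impossible. So $V\subseteq L^*$.

For each $j\in\{0,1\}^2$, fix an input with parity vector $j$. Let $M_j$ be its second-pass subgroup and $W_j$ its group of order $128\ell$. Since $|L^*||M_j^*|\le256\ell$,
$$|L^*\cap M_j^*|\cdot[L^*+M_j^*:W_j]\le2.\tag{A}$$
Write $\eta_j=\alpha_j+\beta_j$ with $\alpha_j\in L^*$ and $\beta_j\in M_j^*$. As $2\eta_j\in V$, we have $2\beta_j\in L^*\cap M_j^*$.

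Suppose $2\beta_j\neq0$ and $2\beta_{j'}\ne0$ for some $j\neq j'$. By (A), $L^*\subseteq W_j\cap W_{j'}$ and $4\beta_j=0$. Thus $4\alpha_j=y/2$, and $\alpha_j$ has order $8$. The elements of order $8$ in $W_j$ lie in $\eta_j+U$, and likewise for $j'$. So $\eta_j-\eta_{j'}\in U$, which is false.

Hence there are three distinct indices $j,j',j''$ for each of which $2\alpha=2\eta$. The group $2W_j=\langle2\eta_j,\,d_v/\ell\rangle$ contains none of $2\eta_{j'}$, $2\eta_{j''}$ and $2\eta_{j'}-2\eta_{j''}$. Therefore $0,\alpha_{j'},\alpha_{j''}$ lie in three different cosets of $W_j$, contradicting (A). ◀

Theorem 5.1 of [1] promises, for each input distribution, a deterministic path-independent automaton $\mathcal B$ with error at most $\delta+\epsilon$ and $S(\mathcal B,m)\le S(\mathcal A,m)$. Let $\mathcal A$ be the automaton above and let $m=(256\ell)!$. Take $x$ uniform on $\{0,\dots,m-1\}^n$, and take $\delta+\epsilon<m^{-n}$. Then $\mathcal B$ is correct on all of these inputs.

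The image of $[-k,k]^n$ in a quotient of $\mathbb Z^n$ grows strictly with $k$ until it is the whole quotient. Since $m>256\ell$, the bound $S(\mathcal B,m)\le\log(256\ell)$ therefore counts all reachable states of $\mathcal B$. It follows that both $f$ and the output of $\mathcal B$ have period $m$ in every coordinate. So $\mathcal B$ computes $f$ everywhere, contradicting Proposition A.1.
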